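\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Accelerating subgradient and conditional gradient methods\\ by random switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent on a non-smooth strongly convex problem coincides with the generalized conditional gradient method on the dual problem, and reaches a duality gap $O(1/t)$ in $t$ steps. We show that the same oracles, with the same order of memory and work per call, can reach an expected gap $O(\min\{1/t,\ p\log t/t^2\})$ in dimension~$p$. In particular, a smooth convex function can be minimized over an arbitrary compact convex set at the accelerated rate, up to a factor $p\log t$, with linear minimizations and a constant number of stored vectors. The algorithm alternates between primal and dual averaging steps, whose lengths are set by a randomized line search. Its analysis bounds the density of the iterates.
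\end{abstract}

\section{Introduction}

For learning and estimation problems with many variables, the methods of choice keep a few vectors in memory and update them through a simple oracle. Subgradient descent and the conditional gradient (or Frank-Wolfe) algorithm~\cite{fw} are two standard examples. Bach~\cite{bach} proved that, suitably generalized, they are a single algorithm seen from the two sides of Fenchel duality, and that this algorithm finds a duality gap of order $1/t$ in $t$ steps. In this paper, we (a) improve this rate to $p\log t/t^2$, with no further assumption on the problem and no increase in the order of the cost of a step, (b) keep the rate $1/t$ while $t$ is small compared to the dimension $p$, and (c) obtain both guarantees for the current iterate rather than the best past one. Appendix~\ref{app:holder} gives the same gain when strong convexity is weakened or removed.

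We work with the pair of problems of~\cite{bach}. Given a matrix $A\in\rb^{n\times p}$ and convex functions $f$ and $h$, with Fenchel conjugates $f^\ast$ and $h^\ast$, they are
$$
\min_{x\in\rb^p}\ h(x)+f(Ax) \qquad\mbox{and}\qquad \max_{y\in\rb^n}\ -h^\ast(-A^\top y)-f^\ast(y).
$$
The sum of the suboptimalities of $x$ and $y$ is
$$
\gap(x,y)=h(x)+f(Ax)+h^\ast(-A^\top y)+f^\ast(y).
$$
Let $\|\cdot\|$ be any norm on $\rb^p$ and $\|\cdot\|_\ast$ its dual norm. Our assumptions are those of~\cite{bach}, where the norm is Euclidean:
\begin{itemize}
\item[--] \emph{Bounded dual domain}: $f$ is finite and Lipschitz-continuous, so that the domain $C$ of $f^\ast$ is bounded. We are given $R>0$ with $\|A^\top(y-y')\|_\ast\leqslant R$ for all $y,y'\in C$.
\item[--] \emph{Strong convexity}: $h$ is proper, lower-semicontinuous and $\mu$-strongly convex for $\|\cdot\|$, with domain $K$.
\end{itemize}
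The two functions are accessed only through the oracles
\begin{equation}
\label{eq:oracles}
\bar y(u)\in\arg\max_{y\in C}\ y^\top Au-f^\ast(y), \qquad \bar x(v)=\arg\min_{x\in K}\ h(x)+v^\top x=(h^\ast)'(-v),
\end{equation}
where $u,v\in\rb^p$ and ties are broken by a fixed Borel rule. Strong convexity implies that $\|\bar x(v)-\bar x(v')\|\leqslant\|v-v'\|_\ast/\mu$. Like the line search variant in~\cite[Prop.~4]{bach}, we use the constants $R$ and $\mu$ and the optimal values in \eq{oracles}, or equivalently $f^\ast(\bar y(u))$ and $h(\bar x(v))$. A \emph{call} is an evaluation of either oracle, including the products by $A$ and $A^\top$. Arithmetic is exact.

Our main result (Prop.~\ref{prop:main}) is a randomized algorithm that stores $O(n+p)$ numbers and performs $O(n+p)$ operations per call. For every $t\geqslant1$, after $O(t)$ calls in expectation, it holds a pair $(x_t,y_t)\in K\times C$ with
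\begin{equation}
\label{eq:main}
\E\,\gap(x_t,y_t)\ \leqslant\ \frac{R^2}{\mu}\,\min\bigg\{\frac{131}{t},\ \frac{4(p+1)\log t+10}{t^2}\bigg\}.
\end{equation}
With $\kappa=R^2/(\mu\varepsilon)$, the number of calls needed to certify a gap $\varepsilon$ thus goes from $O(\kappa)$ in~\cite{bach} to $O(\min\{\kappa,\sqrt{p\kappa\log\kappa}\})$.

Earlier improvements of the rate $O(1/t)$ are of three kinds. The first requires more structure, such as a polytope and a strongly convex objective~\cite{lj}, a strongly convex set~\cite{gh,t4}, growth conditions~\cite{pena23} or relative smoothness~\cite{chenxu}. The second accelerates only a part of the computation. Sliding~\cite{lanzhou} reduces the number of calls to $\bar x$ to $O(1/\sqrt\varepsilon)$, and randomized smoothing~\cite{dubois} does the same for the number of parallel rounds, but the bounds on the total number of calls to $\bar y$ remain of order $1/\varepsilon$. The third uses cutting planes~\cite{nor,jlsw}. For instance, Halbey, Welzel and Pokutta~\cite{hwp} recently minimized a convex function over any compact convex set with $O(p^2\log(1/\varepsilon))$ subgradients and linear minimizations. Cutting-plane methods need fewer calls than ours at high accuracy, but their memory and work per call are at least quadratic in $p$, and the variant with linear memory in~\cite{bzj} has a bound exponential in~$p$. We know of no published method with linear memory that improves on the order $1/t$ for the gap, with a polynomial dependence on $p$, under the two assumptions above alone.

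Several of our ingredients are classical. Averaging on both the primal and the dual side appears in~\cite{ns,lufreund,pena19,burns}, where it does not improve on the order $1/t$ in the present setting. Its continuous-time limit is the best-response dynamics, along which the gap decays exponentially~\cite{hs}, and which is related to Hamiltonian flows~\cite{strien}. Changing direction at a rate equal to the positive part of the slope of an energy is the principle of piecewise deterministic samplers~\cite{peters,bps,zigzag}, which have also been used for annealing~\cite{monmarche}. An error equal to the dimension times a temperature is familiar from~\cite{kv}. Our contribution is to observe that, after rescaling, the gap has exactly opposite slopes along the primal and the dual step. These two steps can then play the roles of the two directions of a sampler, and we show that the resulting process can be simulated exactly with few calls.

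\section{Examples}
\label{sec:examples}

\subsection{Non-smooth primal problems}

\begin{itemize}
\item[--] \emph{Max-margin estimation}: here $h(x)=\frac\mu2\|x\|_2^2$ and $\bar y$ is loss-augmented decoding. The proximal operator of $f$ is typically out of reach, which rules out the usual route to a rate $1/t^2$. In \eq{main}, $p$ is the number of features, and the number of labelings plays no role.
\item[--] \emph{Entropic regularization}: the negative entropy on the simplex is $1$-strongly convex for the $\ell_1$-norm, so that $R$ is an $\ell_\infty$-diameter. The oracle $\bar x$ is a soft-max.
\end{itemize}

\subsection{Smooth problems on compact sets}

Let $F$ be convex on $\rb^p$ with an $L$-Lipschitz gradient, and let $C\subset\rb^p$ be compact and convex with diameter $R$. Take $A=I$, $h(x)=F^\ast(-x)$ and $f$ the support function of $C$. Then $\mu=1/L$, $\bar x=-F'$, and $\bar y$ optimizes a linear function over $C$. \eq{main} gives a feasible point with
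$$
\E F(y_t)-\min_{y\in C}F(y)\ \leqslant\ LR^2\,\frac{4(p+1)\log t+10}{t^2},
$$
whatever the shape of $C$ and the position of the optimum. By contrast, the classical algorithm with exact line search can be essentially as slow as $1/t$ on a fixed polytope~\cite{cc}.

The factor $p$ is necessary for methods that, like ours, output a convex combination of oracle answers. We recall the argument of~\cite{jaggi,lan}. Let $C$ be the simplex and $F=\frac12\|\cdot\|_2^2$. A combination of $N$ vertices has suboptimality at least $\frac12(\frac1N-\frac1p)$. If $\E N\leqslant t$ and $p=2t$, Jensen's inequality gives an expected suboptimality of at least $\frac1{4t}=\frac{p}{8t^2}$.

\section{Switching between primal and dual steps}
\label{sec:process}

In this section we define the trajectory of the algorithm and bound its duality gap. The number of calls needed to follow it is studied in \mysec{search}.

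\paragraph{Normalization}
Four calls give $y'=\bar y(0)$, $x'=\bar x(A^\top y')$, $y_0=\bar y(x')$ and $x_0=\bar x(A^\top y_0)$. Let $D=R/\mu$ and $M=RD=R^2/\mu$. We have $\|x_0-x'\|\leqslant D$, and thus
$$
\gap(x_0,y_0)=f(Ax_0)-f(Ax')-y_0^\top A(x_0-x')\leqslant(\bar y(x_0)-y_0)^\top A(x_0-x')\leqslant M.
$$
Replace $A$ by $A/R$, and $h$ and $f$ by
$$
x\mapsto\frac{h(x_0+Dx)-h(x_0)+Dy_0^\top Ax}{M},\qquad
w\mapsto\frac{f(Ax_0+Mw)-y_0^\top(Ax_0+Mw)+f^\ast(y_0)}{M}.
$$
The gap of $(x,y)$ in the new problem is $\gap(x_0+Dx,y_0+y)/M$, and a call for the new problem costs one call for the original one. We may therefore assume from now on that
\begin{equation}
\label{eq:norm}
\begin{array}{c}
f^\ast(0)=0,\qquad f(0)\leqslant1,\qquad \|A^\top y\|_\ast\leqslant1\ \mbox{ for all }y\in C,\\[.15cm]
h(0)=0,\qquad \bar x(0)=0,\qquad \|\bar x(v)-\bar x(v')\|\leqslant\|v-v'\|_\ast.
\end{array}
\end{equation}
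In particular, $f$, $h$ and $h^\ast$ are nonnegative, and $f^\ast\geqslant-1$. We will often use the identities
\begin{equation}
\label{eq:fy}
f(Au)+f^\ast(\bar y(u))=\bar y(u)^\top Au,\qquad h^\ast(-v)+h(\bar x(v))=-v^\top\bar x(v).
\end{equation}
Let $B$ and $B_\ast$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_\ast$. For $u\in B$ and $v\in B_\ast$, Eqs.~(\ref{eq:norm}) and~(\ref{eq:fy}) give
\begin{equation}
\label{eq:bounds}
\bar x(v)\in B,\qquad h(\bar x(v))\in[0,1],\qquad h^\ast(-v)\leqslant1,\qquad f(Au)\leqslant2,\qquad |f^\ast(\bar y(u))|\leqslant1.
\end{equation}

\paragraph{Primal and dual moves}
Besides $x$ and $y$, we maintain a \emph{state} $z=(u,a,v,b)\in\rb^{2p+2}$. The vectors $u$ and $v$ are perturbed copies of $x$ and $A^\top y$, and the scalars $a$ and $b$ are upper bounds on $h(x)$ and $f^\ast(y)$. We start from $x=0$, $y=0$ and a state $(u_0,a_0,v_0,b_0)$ drawn uniformly from
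$$
Z_0=B\times[1,2]\times B_\ast\times[1,2].
$$
A move of duration $r\geqslant0$ has step size $\rho=1-e^{-r}$ and is of one of two types $\sigma\in\{+1,-1\}$:
\begin{equation}
\label{eq:moves}
\left\{
\begin{array}{lll}
\mbox{primal }(\sigma=+1): & (x,u,a)\leftarrow(1-\rho)(x,u,a)+\rho\,\big(\bar x,\bar x,h(\bar x)\big), & \bar x=\bar x(v),\\[.2cm]
\mbox{dual }(\sigma=-1): & (y,v,b)\leftarrow(1-\rho)(y,v,b)+\rho\,\big(\bar y,A^\top\bar y,f^\ast(\bar y)\big), & \bar y=\bar y(u).
\end{array}\right.
\end{equation}
A dual move is a generalized conditional gradient step on $y$. By the equivalence in~\cite{bach}, it is also a mirror descent step on $\bar x(v)$, with the subgradient of $f$ taken at $Au$. A primal move is the same operation with the roles of the two problems exchanged.

We denote by $\Phi^\sigma_r$ the action of a move on the state, and use the same formula for $r<0$. The target of a move depends only on variables that the move leaves unchanged. Hence $(\Phi^\sigma_r)_{r\in\rb}$ is a group of Borel bijections of $\rb^{2p+2}$ and, by Fubini's theorem,
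\begin{equation}
\label{eq:volume}
\Phi^\sigma_r\ \mbox{ multiplies Lebesgue measure by }\ e^{-(p+1)r}.
\end{equation}
This requires no regularity of $f$. We measure progress by
$$
W(z)=f(Au)+a+h^\ast(-v)+b,
$$
which can be computed with two calls.

\begin{proposition}[Primal-dual certificate]
\label{prop:certificate}
After any finite sequence of moves, $(x,y)\in K\times C$, the state belongs to $Z=B\times[0,2]\times B_\ast\times[-1,2]$, and
$$0\leqslant\gap(x,y)\leqslant W(z)\leqslant7.$$
\end{proposition}
\begin{proof}
The inclusions and the bound $W\leqslant7$ follow from \eq{bounds} and the convexity of $K$, $C$ and $Z$. Let $\alpha$ and $\beta$ be the products of the factors $1-\rho$ over the past primal moves and the past dual moves, respectively. By induction, using $a_0,b_0\geqslant1$ and the convexity of $h$ and $f^\ast$,
$$
u=x+\alpha u_0,\qquad a\geqslant h(x)+\alpha,\qquad v=A^\top y+\beta v_0,\qquad b\geqslant f^\ast(y)+\beta.
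$$
The subgradient inequalities at $x$ and at $A^\top y$ give $f(Au)\geqslant f(Ax)-\alpha$ and $h^\ast(-v)\geqslant h^\ast(-A^\top y)-\beta$. Adding the four inequalities gives $W(z)\geqslant\gap(x,y)$.
\end{proof}

\paragraph{Rescaled gap}
The \emph{clock} $\theta$ is the total duration of the past moves. With $\bar x=\bar x(v)$ and $\bar y=\bar y(u)$, define
\begin{align*}
P(z)&=\bar y^\top A(\bar x-u)+h(\bar x)-a, & U(\theta,z)&=e^{\theta/2}\,W(z),\\
Q(z)&=\bar x^\top(v-A^\top\bar y)+f^\ast(\bar y)-b, & m(\theta,z)&=\tfrac12e^{\theta/2}\big[P(z)-Q(z)\big].
\end{align*}
The next proposition shows that whenever one move increases $U$, the other decreases it at exactly the same speed.

\begin{proposition}[Opposite slopes]
\label{prop:slopes}
Let $z\in\rb^{2p+2}$, $\theta\geqslant0$ and $\sigma\in\{+1,-1\}$. For $r\in\rb$, let $z_r=\Phi^\sigma_{r-\theta}(z)$ and $s(r)=\sigma\,m(r,z_r)$.
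\begin{itemize}
\item[(a)] The function $r\mapsto U(r,z_r)$ is locally Lipschitz, with derivative $s(r)$ almost everywhere.
\item[(b)] If $z$ is obtained from $Z_0$ by finitely many moves, then on $[\theta,\infty)$ the function $s$ is non-decreasing and $|s(r)|\leqslant4e^{r/2}$.
\item[(c)] If in addition $\sigma=-1$, then $s(r')-s(r)\leqslant6e^{r'/2}(r'-r)$ for $\theta\leqslant r\leqslant r'$.
\end{itemize}
\end{proposition}
\begin{proof}
In both moves, a point $w_r$ travels along a line towards a fixed target $\bar w$, with $\frac{d}{dr}w_r=\bar w-w_r$. An oracle provides an affine minorant $\psi_r$ of a finite convex function, which is exact at $w_r$:
$$
\begin{array}{llll}
\sigma=+1: & w_r=u_r, & \bar w=\bar x(v), & \psi_r(w)=\bar y(u_r)^\top Aw-f^\ast(\bar y(u_r))\leqslant f(Aw),\\[.15cm]
\sigma=-1: & w_r=v_r, & \bar w=A^\top\bar y(u), & \psi_r(w)=-\bar x(v_r)^\top w-h(\bar x(v_r))\leqslant h^\ast(-w).
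\end{array}
$$

(a) The restriction of a finite convex function to a line is locally Lipschitz. Outside a countable set it is differentiable, and its slope is then that of any exact affine minorant. Thus, almost everywhere, $\frac{d}{dr}W(z_r)$ equals $P(z_r)$ if $\sigma=+1$ and $Q(z_r)$ if $\sigma=-1$. By \eq{fy}, at every state,
$$
P+Q=-W.
$$
Hence $P+\frac12W=\frac12(P-Q)$ and $Q+\frac12W=-\frac12(P-Q)$, which proves (a).

(b) On $Z$, \eq{bounds} gives $P\in[-4,3]$ and $Q\in[-5,4]$, so that $|s(r)|\leqslant4e^{r/2}$. Let $G(r)=-Q(z_r)$ if $\sigma=+1$, and $G(r)=-P(z_r)$ if $\sigma=-1$. In both cases $G(r)-\psi_r(\bar w)$ does not depend on $r$, and
$$
s(r)=e^{r/2}G(r)-\tfrac12U(r,z_r).
$$
Take $r<r'$. The affine function $\psi_{r'}-\psi_r$ is nonpositive at $w_r$ and nonnegative at $w_{r'}=(1-\rho)w_r+\rho\bar w$, where $\rho=1-e^{r-r'}\in(0,1)$. It is therefore nonnegative at $\bar w$, which shows that $G$ is non-decreasing. Integrating by parts and using (a), we get
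\begin{equation}
\label{eq:increment}
s(r')-s(r)=\int_r^{r'}e^{\eta/2}\,dG(\eta)+\frac14\int_r^{r'}U(\eta,z_\eta)\,d\eta.
\end{equation}
For $r\geqslant\theta$, the last integrand is nonnegative by Prop.~\ref{prop:certificate}. Thus $s$ is non-decreasing.

(c) We have $\|\bar w-v_r\|_\ast\leqslant2$ and $\|v_{r'}-v_r\|_\ast\leqslant2(r'-r)$. Since $\psi_{r'}-\psi_r$ is nonpositive at~$v_r$,
\begin{equation}
\label{eq:G}
G(r')-G(r)\leqslant\big(\bar x(v_r)-\bar x(v_{r'})\big)^\top(\bar w-v_r)\leqslant2\,\|\bar x(v_{r'})-\bar x(v_r)\|,
\end{equation}
which is at most $4(r'-r)$. We conclude with \eq{increment} and $W\leqslant7$, as $4+\frac74\leqslant6$.
\end{proof}

\paragraph{Switching rule}
We start with a primal move at clock $0$. While in a move of type $\sigma$, we
\begin{equation}
\label{eq:rule}
\mbox{switch to a move of type $-\sigma$ at rate }\ \big(\sigma\,m(\theta,z)\big)_+,
\end{equation}
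where $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. In the notation of Prop.~\ref{prop:slopes}, a move that is in progress at clock $\theta$ is still in progress at clock $r$ with probability $\exp(-\int_\theta^rs_+)$. This is a line search that overshoots on purpose: it passes the minimum of $U$ along the line, and stops when $U$ has risen again by an exponential random variable of mean one.

The rates are bounded on bounded intervals by Prop.~\ref{prop:slopes}(b). Thus \eq{rule} defines a piecewise deterministic Markov process~\cite{davis} with finitely many switches in finite time. We denote by $z(\theta)$ its state and by $J(\theta)$ the number of switches up to clock $\theta$.

Each move increases $U$ by at most one on average, and adding up these increases would only give the rate $1/t$. The following result shows that they cannot keep accumulating.

\begin{proposition}[Exponential moment of the rescaled gap]
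\label{prop:moment}
For all $\theta\geqslant0$,
$$
\E\exp\big[U(\theta,z(\theta))\big]\leqslant\exp\big[(p+1)\theta+10\big].
$$
\end{proposition}
\begin{proof}
Write $|\cdot|$ for Lebesgue measure, and let
$$
\pi(\theta,z)=|Z_0|^{-1}\exp\big[7+(p+1)\theta-U(\theta,z)\big].
$$
Consider the law of $z(\theta)$ restricted to the event that the current move has type $\sigma$ and $J(\theta)\leqslant k$. We show by induction on $k$ that it has a density $q^k_\sigma(\theta,\cdot)\leqslant\pi(\theta,\cdot)$, starting from $q^{-1}_\sigma=0$.

The initial densities are $g_{+1}=1_{Z_0}/|Z_0|$ and $g_{-1}=0$. Both are at most $\pi(0,\cdot)$, because $W\leqslant7$ on $Z_0$. Fix $(\theta,z,\sigma)$, and let $z_r$ and $s(r)$ be as in Prop.~\ref{prop:slopes}, now for $r\in[0,\theta]$. At $(r,z_r)$, the rate of leaving type $\sigma$ is $s(r)_+$, and the rate of entering it from type $-\sigma$ is $s(r)_-$. Either no switch has occurred, or there is a last one, at some clock $r$. Changing variables from $z_r$ to $z$ with \eq{volume}, we obtain the density
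\begin{align*}
q^{k+1}_\sigma(\theta,z)={}&e^{(p+1)\theta}\,g_\sigma(z_0)\exp\Big(-\int_0^\theta s_+\Big)\\
&+\int_0^\theta e^{(p+1)(\theta-r)}\,q^k_{-\sigma}(r,z_r)\,s(r)_-\exp\Big(-\int_r^\theta s_+\Big)dr.
\end{align*}
By Prop.~\ref{prop:slopes}(a), $U(\theta,z)-U(r,z_r)=\int_r^\theta(s_+-s_-)$, that is,
$$
e^{(p+1)(\theta-r)}\,\pi(r,z_r)\exp\Big(-\int_r^\theta s_+\Big)=\pi(\theta,z)\exp\Big(-\int_r^\theta s_-\Big).
$$
The induction hypothesis then gives
$$
q^{k+1}_\sigma(\theta,z)\leqslant\pi(\theta,z)\bigg[\exp\Big(-\int_0^\theta s_-\Big)+\int_0^\theta s(r)_-\exp\Big(-\int_r^\theta s_-\Big)dr\bigg]=\pi(\theta,z),
$$
since the last integrand is the derivative of $r\mapsto\exp(-\int_r^\theta s_-)$.

Letting $k\to\infty$ and summing over the two types, we find that $z(\theta)$ has a density at most $2\pi(\theta,\cdot)$. It is supported in $Z$ by Prop.~\ref{prop:certificate}, and $|Z|=6|Z_0|$. Therefore
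$$
\E\exp\big[U(\theta,z(\theta))\big]\leqslant2\int_Ze^{U(\theta,z)}\pi(\theta,z)\,dz=12\,e^{7+(p+1)\theta}\leqslant e^{10+(p+1)\theta}.
$$
\end{proof}

\section{Randomized line search and convergence rate}
\label{sec:search}

For $t\geqslant1$, let $(x_t,y_t)$ be the pair held at clock $\theta=4\log t$, expressed in the original variables. At that clock, $U=t^2W$. It remains to get there with $O(t)$ calls. The difficulty is that $f$ is not smooth, so that the switching rate may jump from zero to order $t^2$ during a primal move.

\paragraph{Epochs and phases}
For $k\geqslant1$, \emph{epoch} $k$ is the interval $[\theta_{k-1},\theta_k]$, where $\theta_k=4k\log2$. Its length is less than $3$, and on it $e^{\theta/2}\leqslant T^2$, where $T=2^k$. The switches cut an epoch into \emph{phases}. By the Markov property, a move can be interrupted at the end of an epoch and resumed in the next one without changing the law of the process.

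At the start of a phase, let $\lambda(r)=s(\min\{r,\theta_k\})_+$ be the switching rate along the current move, frozen after the end of the epoch. By Prop.~\ref{prop:slopes}(b), $\lambda$ is non-decreasing and at most $4T^2$. One call gives the target of the move. Each value of $\lambda$ then costs one call, because only one of $u$ and $v$ varies.

\paragraph{Line search}
We use Poisson thinning~\cite{thinning} with an adaptive window $\ell$ (see~\cite{sutton} for other uses of convexity in thinning). Set $r$ to the current clock and $\ell=1/T$. Repeat the following \emph{pass} until a point is accepted or $r\geqslant\theta_k$:
\begin{itemize}
\item[--] \emph{Halving}: if $\ell\,\lambda(r+\ell)>1$, set $\ell\leftarrow\ell/2$.
\item[--] \emph{Advance}: otherwise, draw $\xi$ exponential with mean one and set $r\leftarrow r+\ell\min\{\xi,1\}$. If $\xi<1$, accept $r$ with probability $\ell\,\lambda(r)$.
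\end{itemize}
Then perform the move of \eq{moves} up to clock $\min\{r,\theta_k\}$, and change its type if $r<\theta_k$.

During an advance, $\lambda\leqslant1/\ell$ on the whole window, by monotonicity. Candidates arrive at rate $1/\ell$ and are accepted with probability $\ell\lambda$, so that acceptance occurs at rate exactly $\lambda$. The window never falls below $1/(8T^2)$, so the search ends almost surely. It therefore implements \eq{rule} exactly, with at most two calls per pass.

The full algorithm consists of the normalization, the random initial state, and this line search, repeated phase after phase. It needs neither a horizon nor a target accuracy.

\begin{proposition}[Accelerated convergence of the duality gap]
\label{prop:main}
Let $f$ be convex, finite and Lipschitz-continuous, with $A^\top C$ of diameter at most $R$, and let $h$ be proper, lower-semicontinuous and $\mu$-strongly convex on $\rb^p$. Once the initial state is drawn, the algorithm stores $O(n+p)$ numbers and performs $O(n+p)$ operations per call. There is a numerical constant $c$ such that, for all $t\geqslant1$, it computes $(x_t,y_t)\in K\times C$ with at most $ct$ calls in expectation, and
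$$
\E\,\gap(x_t,y_t)\leqslant\frac{R^2}{\mu}\min\bigg\{\frac{131}{t},\ \frac{4(p+1)\log t+10}{t^2}\bigg\}.
$$
Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\gap(x_t,y_t)\leqslant\frac{R^2}{\mu}\cdot\frac{4(p+1)\log t+10+\log(1/\delta)}{t^2}.
$$
Both bounds also hold for the computable upper bound $\frac{R^2}{\mu}W(z(4\log t))$ on the gap.
\end{proposition}
\begin{proof}
The claims on memory and operations follow from \eq{moves} and the definition of $m$. Fix an epoch, and let $I$ be its number of phases. Let $\Delta_i$ be the duration of phase $i$ and $\lambda_i$ the value of its switching rate at its end. By Prop.~\ref{prop:slopes}(c), during a dual phase,
\begin{equation}
\label{eq:slow}
s(r')-s(r)\leqslant6T^2(r'-r)\qquad\mbox{for }r\leqslant r'.
\end{equation}
A switch occurs only when the current slope is positive. If phase $i$ ends with a switch, its final slope is thus $\lambda_i$, and the initial slope of phase $i+1$ is $-\lambda_i$.

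\emph{Number of phases.} Consider a dual phase that begins with a switch. By \eq{slow}, its rate after a time $\eta$ is at most $6T^2\eta$. Conditionally on the past, with probability at least $e^{-3/4}$, it therefore lasts at least $1/(2T)$ or reaches the end of the epoch. At most $6T+1\leqslant7T$ phases can do so. Hence the expected number of dual phases that begin with a switch is at most $7e^{3/4}T\leqslant15T$. Since the types alternate and $T\geqslant2$,
\begin{equation}
\label{eq:phases}
\E I\leqslant2\cdot15T+2\leqslant31T.
\end{equation}

\emph{Final rates.} If a dual phase $i$ begins and ends with a switch, its slope goes from $-\lambda_{i-1}$ to~$\lambda_i$, and \eq{slow} gives $\lambda_{i-1}+\lambda_i\leqslant6T^2\Delta_i$. In other words, a steep end of a primal phase is paid for by a long dual phase. These pairs $(i-1,i)$ cover all phases except possibly the first one and the last two. Thus
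\begin{equation}
\label{eq:rates}
\sum_{i=1}^I\lambda_i\leqslant6T^2\cdot3+3\cdot4T^2=30T^2.
\end{equation}

\emph{Number of calls.} We apply Lemma~\ref{lemma:search}, proved below, conditionally on the start of each phase. The expected number of passes in the epoch is at most
$$
\E\sum_{i=1}^I\Big(2+2T\Delta_i+\frac{25\lambda_i}{T}\Big)\leqslant62T+6T+750T=818T.
$$
With two calls per pass and one per phase, this makes at most $1667T$ calls in expectation. Clock $4\log t$ is reached within $\lceil\log_2t\rceil$ epochs, whose values of $T$ sum to less than $4t$. Counting four calls for the normalization and two for evaluating $W$, we can take $c=7000$.

\emph{Bounds on the gap.} Let $\theta=4\log t$ and $U_t=U(\theta,z(\theta))$. By Prop.~\ref{prop:certificate} and the normalization,
$$
\gap(x_t,y_t)\leqslant\frac{R^2}{\mu}W(z(\theta))=\frac{R^2}{\mu t^2}\,U_t.
$$
Prop.~\ref{prop:moment} and Jensen's inequality give $\E U_t\leqslant4(p+1)\log t+10$, and Markov's inequality applied to $e^{U_t}$ gives the bound in probability. Finally, by Prop.~\ref{prop:slopes}(a), $U_t$ is at most $7$ plus the integral of the switching rate over $[0,\theta]$. This integral has expectation $\E J(\theta)$, which is at most $31\cdot4t$ by \eq{phases}. Hence $\E U_t\leqslant7+124t\leqslant131t$.
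\end{proof}

\paragraph{Reaching a given accuracy}
Let $\kappa=R^2/(\mu\varepsilon)\geqslant2$. For some $t=O(\min\{\kappa,\sqrt{p\kappa\log\kappa}\})$, the bound in expectation is at most $\varepsilon/2$. The computable upper bound on the gap is then at most $\varepsilon$ with probability at least $1/2$. Repeating independent runs until this happens gives a pair whose gap is certainly at most $\varepsilon$, with $O(\min\{\kappa,\sqrt{p\kappa\log\kappa}\})$ calls in expectation.

\medskip
We end this section with the lemma used above. It bounds the cost of a line search in terms of the rate where the search stops, even if much larger rates are met when looking ahead.

\begin{lemma}
\label{lemma:search}
Consider one line search, with a fixed, bounded, nonnegative and non-decreasing function $\lambda$ that is constant after $\theta_k$. Let $\Delta$ be the duration of the resulting phase and $\lambda_\ast$ the value of $\lambda$ at its end. The expected number of passes is at most
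$$
2+2T\,\E\Delta+\frac{25}{T}\,\E\lambda_\ast.
$$
\end{lemma}
\begin{proof}
Let $r_\ast$ be the point that would be accepted if the search were not interrupted at~$\theta_k$ (infinite if $\lambda=0$). When $r_\ast$ is finite, $\lambda_\ast=\lambda(r_\ast)$. At the start of any pass, conditionally on the past, $r_\ast$ is distributed as the first point after $r$ of a Poisson process of intensity $\lambda$.

An advance with window $\ell$ increases $r$ by $(1-e^{-1})\ell\geqslant\ell/2$ in conditional expectation. The advances with the initial window increase $r$ by at most $\Delta+1/T$ in total. Their expected number is thus at most $2T\,\E\Delta+2$.

For $j\geqslant1$, let $H_j$ be the event that a $j$-th halving occurs, and let $\ell_j=2^{1-j}/T$ be the window just before it. Condition on the history up to this halving, and let $r$ be the current position, so that $\lambda(r+\ell_j)>1/\ell_j$. This has two consequences.
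\begin{itemize}
\item[--] The intensity exceeds $1/\ell_j$ after $r+\ell_j$, so the conditional expectation of $r_\ast-r$ is at most $2\ell_j$. The expected number of advances with window $\ell_j/2$ is therefore at most $2\ell_j/(\ell_j/4)=8$.
\item[--] The set $\{r'\geqslant r:\lambda(r')\leqslant1/\ell_j\}$ is contained in $[r,r+\ell_j]$, so the integral of $\lambda$ over it is at most one. With probability at least $e^{-1}$, it does not contain $r_\ast$, and then $\lambda_\ast>1/\ell_j=2^{j-1}T\geqslant jT$.
\end{itemize}
By the second point,
$$
\sum_{j\geqslant1}\Prob(H_j)\leqslant e\sum_{j\geqslant1}\Prob(\lambda_\ast>jT)\leqslant\frac eT\,\E\lambda_\ast.
$$
By the first point, each halving accounts for at most $9$ passes on average, itself included. The result follows from $9e\leqslant25$.
\end{proof}

\section{Discussion}

We conclude with some consequences of Prop.~\ref{prop:main}, and with its limits.
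\begin{itemize}
\item[--] \textbf{Guarantees along the whole run}: The gap bounds of~\cite{bach} hold for one of the past iterates, while ours hold for the current pair. Taking $\delta=1/t^2$ and using the Borel-Cantelli lemma, almost surely $\gap(x_t,y_t)\leqslant\frac{R^2}{\mu t^2}[(4p+6)\log t+10]$ for all large enough integers $t$.

\item[--] \textbf{Role of the assumptions}: Prop.~\ref{prop:moment} relies only on convexity and boundedness. Beyond boundedness, strong convexity serves only to show that dual moves are long. Appendix~\ref{app:holder} exploits this separation.

\item[--] \textbf{Initialization}: If the unit balls are hard to sample from, $u_0$ and $v_0$ may be drawn uniformly from subsets of positive volume. The proof of Prop.~\ref{prop:moment} is unchanged, except that the logarithms of the two volume ratios are added to the constant $10$.

\item[--] \textbf{Range of the improvement}: The order of the rate improves when $t$ is large compared to $p\log p$, and by \mysec{examples} no method of this type can improve it for $t\leqslant p/2$. If $n=O(p)$ and a call costs $O(p)$, our total work is $O(p^{3/2}\sqrt{\kappa\log\kappa})$. Up to logarithms, this is below both the cost $p\kappa$ of the classical recursion and the cost $p^3$ of the cutting-plane method of~\cite{jlsw} when $p\ll\kappa\ll p^3$. Our numerical constants are much larger than those of~\cite{bach}, and we have not tried to optimize them.

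\item[--] \textbf{Open questions}: We do not know whether the factor $\log t$ or the randomization can be removed, and we do not claim that $p/t^2$ is optimal with linear memory when $t\gg p$. The proof also uses exact oracles, and the effect of errors remains to be studied.
\end{itemize}

\appendix

\section{Beyond strong convexity}
\label{app:holder}

Here $f$ is as before, while $h$ is only assumed to be proper, lower-semicontinuous and convex, with $h^\ast$ finite on $\rb^p$. The oracle $\bar x(v)$ is a Borel selection of the minimizers of $h(x)+v^\top x$, and we assume that for some known $\nu\in[0,1]$ and $L>0$,
\begin{equation}
\label{eq:holder}
\|\bar x(v)-\bar x(v')\|\leqslant L\,\|v-v'\|_\ast^\nu\qquad\mbox{for all }v\neq v'.
\end{equation}
For $\nu>0$, the dual problem has a H\"older-smooth term, and the conditional gradient method has rate $O(LR^{1+\nu}/t^\nu)$~\cite{nesterov18}. The case $\nu=0$ includes the minimization of $f(Ax)$ over a compact convex set $K$ of diameter $L$. This problem is solved at rate $O(1/\sqrt t)$ in~\cite[Appendix~A]{bach} using Bregman projections onto $K$, and in~\cite{moles}, for the Euclidean norm, using linear minimizations over $K$. With linear minimizations, the following result gives the rate $O(p\log t/t)$ in any norm.

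\begin{proposition}[Convergence under H\"older continuity]
Assume \eq{holder}. Run the algorithm with $D=LR^\nu$ and $M=RD$ in the normalization, and with $\theta_k=2(1+\nu)k\log2$. Let $(x_t,y_t)$ be the pair at clock $2(1+\nu)\log t$. There is a numerical constant $c'$ such that, for all $t\geqslant1$, this pair is obtained with at most $c't$ calls in expectation, and
$$
\E\,\gap(x_t,y_t)\leqslant LR^{1+\nu}\min\bigg\{\frac{c'}{t^\nu},\ \frac{2(1+\nu)(p+1)\log t+10}{t^{1+\nu}}\bigg\}.
$$
\end{proposition}
\begin{proof}
We still have $\|x_0-x'\|\leqslant D$. The normalization thus gives \eq{norm}, with $\|v-v'\|_\ast^\nu$ on the right of the last inequality, and \eq{bounds} follows as before. Props.~\ref{prop:certificate}, \ref{prop:slopes}(a,b) and~\ref{prop:moment} and Lemma~\ref{lemma:search} use nothing more, and remain valid.

Epoch $k$ has length less than $3$, and on it $e^{\theta/2}\leqslant T^{1+\nu}\leqslant T^2$, with $T=2^k$. Over a time $\eta>0$ in a dual phase, \eq{G} bounds the increase of $G$ by $2(2\eta)^\nu\leqslant4\eta^\nu$. By \eq{increment} and $(T\eta)^\nu\leqslant1+T\eta$, \eq{slow} is replaced by
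$$
s(r+\eta)-s(r)\leqslant T^{1+\nu}\big(4\eta^\nu+\tfrac74\eta\big)\leqslant4T+6T^2\eta.
$$
In the proof of \eq{phases}, the probability $e^{-3/4}$ becomes $e^{-11/4}$, so that $\E I=O(T)$. \eq{rates} becomes $\sum_i\lambda_i\leqslant30T^2+4TI$, whose expectation is $O(T^2)$. By Lemma~\ref{lemma:search}, the epoch requires $O(T)$ calls in expectation. Summing over epochs, the expected numbers of calls and of switches up to clock $\theta=2(1+\nu)\log t$ are both $O(t)$.

At this clock, $\gap(x_t,y_t)\leqslant M\,U(\theta,z(\theta))/t^{1+\nu}$. As in the proof of Prop.~\ref{prop:main}, $\E U(\theta,z(\theta))$ is bounded both by $7+\E J(\theta)$ and by $(p+1)\theta+10$, which gives the result.
\end{proof}

\end{document}
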